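# Learning Nonparametric Monotone DAGs from the Ranks of Heavy-tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Causal discovery from heavy-tailed data usually relies on linear or homogeneous equations, regularly varying errors, and thresholds that tend to infinity. This paper shows that none of these is needed when causal effects are monotone. Each variable is an unknown monotone function of its parents plus a heavy-tailed error, and is observed on an unknown increasing scale. The functions may be discontinuous, and Pareto, Fréchet, log-normal and Cauchy errors may occur in the same graph. A rank statistic with fixed thresholds is introduced whose sign gives the direction of an edge and whose size is at least proportional to the strength of the edge. For $p$ nodes, in-degree at most $d$ and edge strength $\beta$, it yields an algorithm that recovers the whole directed acyclic graph (DAG) from $O(\beta^{-2}\log p+\beta^{-2d-1})$ observations. The algorithm runs in polynomial time for fixed $d$, fits no regression, and needs neither moments nor faithfulness. The term $\beta^{-2}\log p$ is minimax optimal. With logistic errors, recovery from ranks can be impossible at every sample size.

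*Key words and phrases:* Causality, heavy-tailed data, minimax sample size, post-nonlinear model, ranks, topological layers.

## 1. Introduction

Heavy tails carry information about causal direction. In a linear model with positive coefficients and comparable regularly varying errors, an extreme cause produces an extreme effect, while an extreme effect need not have an extreme cause. Gnecco et al. (2021) measured this asymmetry by the causal tail coefficient
$$\Gamma_{jm}=\lim_{u\uparrow1}E\{F_m(X_m)\mid F_j(X_j)>u\},$$
where $F_j$ is the distribution function of $X_j$. The TopHeat algorithm of Zhou, Kang, Zhong and Wang (preprint) combines this coefficient with conditional independence tests to estimate a complete DAG with a growing number of nodes.

The aims of that paper are broader than its theory. Its recovery theorem concerns linear equations with a common tail index above two, and asks for more than $p^2$ observations. Its simulations use Cauchy errors and nonlinear transformations, and its exchange rates are described as log-normal. In such settings the criterion $\Gamma_{jm}=1$ can fail even in the population, as Section 5 shows. The underlying question is whether heavy tails and positive effects are enough to learn a large DAG from ranks, with no functional form and no tail index.

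This paper answers that question positively for graphs of bounded in-degree. The idea is to discard the observations in which the responding variable is extreme. If the cause is moderate, a very large effect must come from its own error, so it says almost nothing about the cause. If the effect is moderate, a very large cause still distorts its distribution.

The main contributions are as follows.

1. Theorem 1 turns this idea into an inequality that holds uniformly over monotone mechanisms. The resulting asymmetry is of first order in the strength of the edge, at thresholds that stay fixed however weak the edge is.
2. Theorem 2 gives exact recovery of the DAG with a sample size logarithmic in $p$. The gap between the right and wrong directions is proved from the edge strength, and is not assumed.
3. Theorem 3 shows that the coefficient $\beta^{-2}$ of $\log p$ is optimal. In high dimensions, finding and orienting all edges of this nonparametric model costs no more, up to a constant, than locating one edge of known form.

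Section 2 defines the model, Section 3 gives the criterion and the algorithm, and Section 4 states the guarantees. Section 5 contains examples and Section 6 concludes. The proofs are in the Supplementary Material at the end.

### 1.1 Related methods

Routh and Bai (2026) extend causal tail coefficients to homogeneous equations. Leimenstoll and Schienle (2026) allow different tail indices in linear models. Their work and that of Garcin and Nicolas (2026) also use fixed thresholds, and Pasche, Chavez-Demoulin and Davison (2023) adjust for observed confounders. Li and Castro-Camilo (2026) use a different tail asymmetry and allow $p$ to grow as a small power of $n$. For linear non-Gaussian models, Wang and Drton (2020) give high-dimensional guarantees under moment conditions.

Bücher and Krali (2026) derive the limit distribution of the empirical causal tail coefficient, and note a difficulty with the limit theorem of Zhou et al. A further difficulty is that condition (4.3) of Zhou et al. cannot hold when $\Gamma_{jm}=1$ and the margins are continuous. The bias at level $1-1/t$ is at least $1/(2t)$, while that condition requires $o(1/t)$. No result of that paper is used below.

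The model studied here is a post-nonlinear model. Zhang and Hyvärinen (2009) established bivariate identifiability for such models, apart from listed exceptions, assuming three derivatives and a positive error density. Peters et al. (2014) reduced multivariate identifiability to conditional bivariate problems and proposed removing sinks recursively. Lemma 1 adapts their reduction. Keropyan, Strieder and Drton (2023) proved consistency of a rank-based ordering method, assuming a dependence gap for incorrect regressions. Bühlmann, Peters and Ernest (2014) assume a likelihood gap, and Gao, Ding and Aragam (2020) restrict the residual variances. I know of no earlier finite-sample guarantee for post-nonlinear DAGs in terms of edge strength, without an assumed gap.

Two further ideas are borrowed. That a large observation with heavy-tailed error is uninformative about its location is the outlier rejection phenomenon of Dawid (1973) and O'Hagan (1979). Conditioning by binning is standard in independence testing (Neykov, Balakrishnan and Wasserman, 2021).

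## 2. Monotone heavy-tailed DAG

Let $\mathcal G$ be a DAG on $\mathcal V=\{1,\dots,p\}$, $p\ge2$, and let $\mathrm{pa}_m$ be the set of parents of $m$. The data are $n$ independent copies of $X$, where
$$X_m=g_m(Y_m),\qquad Y_m=f_m(Y_{\mathrm{pa}_m})+\varepsilon_m,\qquad m\in\mathcal V. \tag{2.1}$$
The errors are independent and each $g_m$ is strictly increasing. The functions $f_m,g_m$ and the error laws are all unknown.

Fix $L\ge1$, $\rho>0$, and a positive nonincreasing function $\tau$ on $[0,\infty)$ that tends to zero, however slowly.

**Definition 1.** Write $\varepsilon\in\mathcal H=\mathcal H(L,\rho,\tau)$ if the following hold.

(i) The variable $\varepsilon$ has median zero and a unimodal density $q\le L$, and $P(|\varepsilon|>x)\le\tau(x)$ for all $x\ge 0$.

(ii) On $[L,\infty)$, $q$ is positive and differentiable, $q(L)\ge\rho$, and $\omega=-q'/q$ is nonincreasing with $\omega\le\tau$.

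For a single law, (ii) says that the right tail of the density is eventually log-convex and has no exponential moment. After centering, any finite collection of Pareto, Fréchet, log-normal and Student laws lies in one such class. So do densities proportional to $\exp(-|x|^\nu)$ with $0<\nu<1$.

## 3. Rank-based DAG learning algorithm

### 3.1 The trimmed tail coefficient

Fix $0<b\le a\le1/4$. For a pair $(V,U)$, let $u_-$ and $u_+$ be the $a$- and $(1-a)$-quantiles of $U$. Let $Q$ be the law of the pair given $U\in J=(u_-,u_+]$. For $h\in\{b,2b\}$, let $v_h$ be the $(1-h)$-quantile of $V$ under $Q$. Define
$$T(V\to U)=\max_{h\in\{b,2b\}}\ \sup_u\left|\frac{Q(U\le u,\,V>v_h)}{h}-Q(U\le u)\right|,$$
$$\Lambda(V\to U)=T(V\to U)-T(U\to V).$$
Set $T=0$ if the conditioning event is null. Always $0\le T\le1$.

For a sample, one keeps the observations in which $U$ is central and selects those among them with the largest values of $V$. Then $T$ is a Kolmogorov distance between the selected values of $U$ and all the kept ones. It depends only on ranks. For independent continuous variables, $\Lambda=0$.

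**Theorem 1** (Direction). *There is $a_0>0$, depending only on $(L,\rho,\tau)$, with the following property. For each $a\le a_0$ there are $b_0,c_*>0$, depending only on $(L,\rho,\tau,a)$, such that the statement below holds for all $b\le b_0$.*

*Let $U=f(V)+\varepsilon$, where $V$ has a continuous distribution, $\varepsilon\in\mathcal H$ is independent of $V$, and $P\{|f(V)|>x\}\le\tau(x)$ for all $x\ge0$. Suppose that $f$ is nondecreasing, or that $f$ is nonincreasing and $-\varepsilon\in\mathcal H$. Put*
$$D=\inf_sE\big[\,|f(V)-s|\,;\ a<F_V(V)\le1-a\big].$$
*Then*
$$T(V\to U)\ge2c_*D,\qquad T(U\to V)\le c_*D,\qquad \Lambda(V\to U)\ge c_*D.$$

The tail of $f(V)$ may be much heavier or much lighter than that of $\varepsilon$.

The difficulty is in the first inequality. When $D$ is small, rare large values of $f(V)$ can change the law of $U$ by far more than $D$, so they cannot be treated as a remainder. The proof constructs test functions under which these contributions have a known sign and cannot cancel the signal.

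### 3.2 Reconstruction of topological layers

Suppose every node has at most $d\ge1$ parents. A *triple* $(j,m,Z)$ consists of distinct nodes $j,m$ and a set $Z\subset\mathcal V\setminus\{j,m\}$ with $|Z|\le2d-1$. It is *regular* if $Z\cup\{j\}$ contains $\mathrm{pa}_m$ and contains no descendant of $m$. For a regular triple, conditioning on $Y_Z$ leaves a pair $(Y_j,Y_m)$ of the additive form in Theorem 1.

Suppose that a decision $j\Rightarrow_Zm$, true or false, is attached to each triple. Call the decisions *correct* if, for every regular triple $(j,m,Z)$,

- $j\Rightarrow_Zm$ holds exactly when $j\in\mathrm{pa}_m$, and
- $m\Rightarrow_Zj$ does not hold.

Nothing is required of the other decisions.

Let $m\in\mathcal A\subset\mathcal V$ and $\mathcal P\subset\mathcal A\setminus\{m\}$ with $|\mathcal P|\le d$. Say that $(m,\mathcal P)$ is *accepted in* $\mathcal A$ if every triple $(k,m,Z)$ in $\mathcal A$ with $Z\supset\mathcal P\setminus\{k\}$ satisfies
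$$k\Rightarrow_Zm\text{ exactly when }k\in\mathcal P,\qquad\text{and}\qquad m\not\Rightarrow_Zk. \tag{3.1}$$

**Lemma 1.** *Suppose the decisions are correct and $\mathcal A$ contains the parents of all its members. Then $(m,\mathcal P)$ is accepted in $\mathcal A$ if and only if $m$ has no child in $\mathcal A$ and $\mathcal P=\mathrm{pa}_m$.*

Thus the bottom layer and its incoming edges are identified together.

### 3.3 TailPeel

**Algorithm 1.** The inputs are the data, $d$, and tuning parameters $a,b,M,\lambda,\pi$.

1. Split the sample in half. Cut each axis into $M$ intervals at the empirical $i/M$-quantiles of the first half.
2. For each triple $(j,m,Z)$, group the second half into the cells of the resulting grid for $X_Z$. In each nonempty cell $I$, compute the empirical value $\widehat\Lambda_I$ of $\Lambda(X_j\to X_m)$. If $Z=\emptyset$, there is one cell.
3. Declare $j\Rightarrow_Zm$ if the cells with $\widehat\Lambda_I>\lambda$ contain at least a fraction $\pi/4$ of the second half.
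4. Start with $\mathcal A=\mathcal V$. For each accepted pair $(m,\mathcal P)$, record $\mathcal P$ as the parent set of $m$. Remove these nodes from $\mathcal A$, and repeat until $\mathcal A$ is empty. Report failure if a round accepts nothing.

There are $O(p^{2d+1})$ triples, each costing $O(n\log n)$. Step 4 can keep a count of the violations of (3.1) for each pair, deleting a violation when one of its nodes is removed. For fixed $d$, the total cost is $O(p^{2d+1}n\log n)$.

## 4. Theoretical Guarantees

Fix $\beta,\pi\in(0,1]$.

**Assumption 1.** Every $\varepsilon_m$ belongs to $\mathcal H$.

**Assumption 2.** For every $m$, $|\mathrm{pa}_m|\le d$ and $P\{|f_m(Y_{\mathrm{pa}_m})|>x\}\le\tau(x)$ for all $x\ge0$. The function $f_m$ is monotone in each argument, in a direction that does not depend on the other arguments. Unless $f_m$ is nondecreasing in all arguments, $-\varepsilon_m\in\mathcal H$ as well.

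**Assumption 3.** For every regular triple $(j,m,Z)$ with $j\in\mathrm{pa}_m$ and every measurable $\phi$,
$$P\{|f_m(Y_{\mathrm{pa}_m})-\phi(Y_Z)|\ge\beta\}\ge\pi.$$

The tail bound in Assumption 2 keeps the model away from the noiseless limit, in which a monotone relation has the same ranks in both directions. There is no separate restriction on depth, out-degrees or Markov blankets.

Assumption 3 says that each parent moves its mechanism by at least $\beta$ with fixed probability. For linear mechanisms it follows from a lower bound on the coefficients (Example 1). It does not refer to any reversed model.

Call $(d,L,\rho,\tau,\pi)$ the *class constants*. The next result shows that Theorem 1 survives binning, even though the mechanisms need not be continuous.

**Proposition 1.** *There are $a,b,c_0,C_0>0$, depending only on the class constants, such that the following holds under Assumptions 1–3, with $\lambda=c_0\beta$ and $M=\lceil C_0/\beta\rceil$.*

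*Let $(j,m,Z)$ be regular. Cut each axis of $X_Z$ into $M$ intervals of probability at most $2/M$, and let $\Lambda_I$ be the value of $\Lambda(X_j\to X_m)$ given $X_Z\in I$.*

*(i) Outside a set of cells of total probability at most $\pi/16$, we have $\Lambda_I\ge-\lambda/3$, and also $\Lambda_I\le\lambda/3$ if $j\notin\mathrm{pa}_m$.*

*(ii) If $j\in\mathrm{pa}_m$, the cells with $\Lambda_I\ge5\lambda/3$ have total probability at least $7\pi/16$.*

**Theorem 2** (Exact graph recovery). *Suppose Assumptions 1–3 hold, and run Algorithm 1 with the parameters of Proposition 1. Let $\bar d=\min(2d-1,p-2)$ and $0<\alpha\le1/4$. There is $C$, depending only on the class constants, such that*
$$n\ge C\beta^{-2}\big\{\log(p/\alpha)+\beta^{-\bar d}\big\}\qquad\text{implies}\qquad P(\widehat{\mathcal G}=\mathcal G)\ge1-\alpha.$$

For fixed $\beta$, the number of nodes may therefore be exponential in $n$.

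**Theorem 3** (Lower bound). *Suppose that $\mathcal H$ contains the standard Cauchy law, $\tau\ge1$ on $[0,1)$, and $\pi\le1/2$. If an estimator recovers $\mathcal G$ with probability at least $1-\alpha\ge3/4$ in every model satisfying Assumptions 1–3, then*
$$n\ge\tfrac14\beta^{-2}\log\{(p-1)/\alpha\}.$$

The minimax sample size is thus of order $\beta^{-2}\log(p/\alpha)$ whenever $\log(p/\alpha)\ge\beta^{-\bar d}$. This covers every $\beta$ when $p=2$, and every fixed $\beta$ as $p\to\infty$. The cost of nonparametric conditioning is additive and does not multiply $\log p$.

Theorem 2 also gives identifiability with no degree bound or uniformity. Call an edge $j\to m$ *active* if $f_m(Y_{\mathrm{pa}_m})$ is not almost surely a function of the non-descendants of $m$ other than $j$ and $m$.

**Corollary 1.** *Consider all models (2.1) that have only active edges and satisfy Assumptions 1–2 for some constants. Two such models with the same copula have the same DAG.*

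## 5. Examples

**Example 1** (Linear mechanisms). Let $f_m(y)=\sum_j\beta_{mj}y_j$, with $|\beta_{mj}|\ge\beta_{\min}$ on edges, and suppose Assumptions 1–2 hold. With $\ell=|Z|$, the bounds (S.4) below give
$$P\{|Y_j-\phi(Y_Z)|<x\}\le2\ell\tau(R/2)+2xL^{\ell+1}(2R)^\ell.$$
Choose $R$ large and then $x$ small, so that the right side is at most $1/2$. Assumption 3 then holds with $\pi=1/2$ and $\beta=x\beta_{\min}$.

**Example 2** (Failure of the criterion $\Gamma=1$). Let $Y_2=2Y_1+\varepsilon_2$, with $Y_1$ and $\varepsilon_2$ independent standard log-normal. Clearly $\Gamma_{12}=1$. For every $K$,
$$P(Y_1\le K\mid Y_2>t)\le\frac{P(\varepsilon_2>t-2K)}{P(Y_1>t/2)}\to0,$$
so $\Gamma_{21}=1$ too. The layer criterion of TopHeat finds no root.

Next let $Y_2=F_1(Y_1)+\varepsilon_2$ with Cauchy errors. Then $\Gamma_{12}=EF_2(1+\varepsilon_2)<1$. Also $\Gamma_{21}=1/2$, because $P(Y_2>t\mid Y_1)/P(\varepsilon_2>t)\to1$ uniformly. The criterion now finds two roots. Theorem 2 covers both models.

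**Example 3** (Exponential tails are not enough). Let $(U,V)$ have the copula of Frank (1979),
$$P(U\le u,V\le v)=-\frac1\theta\log\left\{1+\frac{(e^{-\theta u}-1)(e^{-\theta v}-1)}{e^{-\theta}-1}\right\},\qquad\theta>0.$$
Differentiating in $v$ gives
$$\operatorname{logit}P(U\le u\mid V=v)=g(u)-\theta v,\qquad g(u)=\log\frac{1-e^{-\theta u}}{e^{-\theta u}-e^{-\theta}}.$$
Hence $g(U)=\theta V+\varepsilon$, with $\varepsilon$ logistic and independent of $V$. For $\theta=1$ this is the second model of Example 2 with logistic errors. The copula is symmetric, so the same representation holds with $U$ and $V$ exchanged. No method can orient this edge when the marginal scales are unknown.

## 6. Conclusion

Monotone effects and heavy-tailed errors make a DAG of bounded in-degree learnable from ranks, in polynomial time and with an optimal coefficient of $\log p$ up to a constant. Linearity, smooth mechanisms, regular variation and comparable tails are not needed.

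Several limitations remain. I do not know the optimal form of the additive term $\beta^{-2-\bar d}$. Hidden confounders are not treated. The tuning parameters depend on $\beta$ and on the class constants, and the values given by the proofs are conservative. The algorithm has not been evaluated numerically.

## Supplementary Material

Throughout, $F$ is the distribution function of $\varepsilon\in\mathcal H$ and $\bar F=1-F$. The letters $c,C$ denote positive constants that may change from line to line. In S1 and S2, constants depend only on $(L,\rho,\tau)$ and on parameters already fixed, and never on $b$.

### S1. Properties of the errors

Since $\omega$ is nonincreasing and $q$ is integrable, $\omega\ge0$. For $x>L$ we therefore have
$$\rho e^{-\tau(L)(x-L)}\le q(x)\le\frac1{x-L},\qquad q(x)=\int_x^\infty\omega q\le\tau(x)\bar F(x). \tag{S.1}$$
In particular, for each $x$, $\bar F(x)$ has a positive lower bound that is uniform over $\mathcal H$.

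**Lemma S1.** *Given $\eta,K>0$, there is $c>0$ such that $q(x)\ge c$ and $F(x)-F(x-1)\ge c$ whenever $F(x)\ge\eta$ and $x\le K$.*

*Proof.* Choose $R$ with $\tau(R)\le\eta/2$. Somewhere in $[-R,x]$ the density is at least $\eta/\{2(K+R)\}$. At $K+L$ it is bounded below by (S.1). By unimodality, $q(x)$ is at least the smaller of these bounds. For the second claim, either $F(x-1)\le\eta/2$, or the first claim with $\eta/2$ applies throughout $[x-1,x]$. ∎

Put $r=1/(4L)$. Since $F(-r)\ge1/4$, Lemma S1 gives $c_1>0$ with
$$q\ge c_1\quad\text{on }[-r,L]. \tag{S.2}$$
For a step function $\psi$, let $\|\psi\|$ denote its total variation.

**Lemma S2.** *There are constants $t,C$ such that each $\varepsilon\in\mathcal H$ admits a step function $\psi$, vanishing outside $(0,t+1]$ and with $\|\psi\|\le C$, for which $\Psi(s)=E\psi(\varepsilon+s)$ satisfies*
$$\Psi\ge0\ \text{ on }[0,r],\qquad\Psi\le0\ \text{ on }(-\infty,0].$$
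*Moreover, for each $R$ there is a constant $c(R)>0$ with $\Psi(s)\le-c(R)|s|$ on $[-R,0]$.*

*Proof.* Let $x_1=L+1+2/c_1$, and choose $t\ge x_1$ with $\tau(t-1)\le c_1/4$. Put
$$B(s)=P(0<\varepsilon+s\le x_1),\qquad A(s)=P(t<\varepsilon+s\le t+1),$$
$$\psi=\frac{1_{(0,x_1]}}{B(0)}-\frac{1_{(t,t+1]}}{A(0)}.$$
By (S.1) and (S.2), $\|\psi\|\le C$.

For $s\le r$, $(\log A)'(s)$ is a weighted average of $\omega$ over $[t-s,t+1-s]$. Hence
$$(\log A)'(s)\le\omega(t-s)\le c_1/4.$$
For almost every $s\in[-L,r]$, (S.1) and (S.2) give
$$(\log B)'(s)=\frac{q(-s)-q(x_1-s)}{B(s)}\ge c_1/2.$$
For $s<-L$, $(\log B)'(s)$ is a weighted average of $\omega$ over $[-s,x_1-s]$, so it is at least $\omega(t-s)$.

Thus $\varphi=\log(B/A)$ is nondecreasing on $(-\infty,r]$ and has slope at least $c_1/4$ on $[-L,r]$. The claims follow from
$$\Psi(s)=\frac{A(s)}{A(0)}\big\{e^{\varphi(s)-\varphi(0)}-1\big\}$$
and the bound $A(s)/A(0)\ge e^{-c_1|s|/4}$ for $s\le0$. ∎

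### S2. Proof of Theorem 1

We may take $V$ uniform on $(0,1)$. Write $S=f(V)$. For continuous margins, replacing $U$ by $-U$ does not change $T(V\to U)$. So in Steps 1–4 we may assume that $f$ is nondecreasing.

For any step function $\psi$ and $h\in\{b,2b\}$, the definition of $T$ gives
$$\big|E_Q\{\psi(U)\mid V>v_h\}-E_Q\psi(U)\big|\le\|\psi\|\,T(V\to U). \tag{S.3}$$

**Step 1: constants.** Put $\gamma=c_1r\le1/4$. Choose $R_0$ with $\tau(R_0)\le\gamma/10$, and let $w=3R_0+1$. Define
$$H(x)=F(x+w)-2F(x)+F(x-w).$$
For $|x|\le2R_0+1$, $H(x)$ is within $\gamma/10$ of $1-2F(x)$. By (S.2),
$$H(-r/2)>0,\qquad H\le-0.9\gamma\ \text{ on }[r/2,\,2R_0+1].$$
The function $H$ is the derivative of $x\mapsto E(w-|\varepsilon-x|)_+$. The latter is unimodal, because the convolution of a unimodal density with a log-concave density is unimodal (Ibragimov, 1956). Therefore $H\ge0$ on all of $(-\infty,-r/2]$.

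With $t$ from Lemma S2, we have
$$P(U>R_0+2+w+t)\ge0.9\,\bar F(2R_0+2+w+t)\ge c.$$
Take $a_0\le\gamma/20$ smaller than this constant, and fix $a\le a_0$. Since also $P(U\le R_0)\ge0.45$,
$$u_-\le R_0,\qquad R_0+2+w+t\le u_+\le C.$$
The last bound follows from the tail bounds on $S$ and $\varepsilon$.

Choose $R_1\ge1$ with $\tau(R_1)<a$. Monotonicity gives $|f|\le R_1$ on $[a,1-a]$, so $D\le R_1$.

**Step 2: $v_{2b}\ge1-a$ for small $b$.** The events $\{V>1-a\}$ and $\{U>u_+\}$ have the same probability. Hence
$$\eta:=P(V>1-a,\ U\le u_+)=P(V\le1-a,\ U>u_+)\ge\tfrac12\bar F(u_++R_0)\ge c.$$
Since $\eta=E[F(u_+-S);V>1-a]$, the event
$$\{V>1-a,\ F(u_+-S)\ge\eta/2\}$$
has probability at least $\eta/2$. On this event $S\ge-R_0$ by monotonicity, so $u_+-S\le C$. Lemma S1 then gives $P(u_+-1<U\le u_+\mid V)\ge c$ there.

It follows that $Q(V>1-a)\ge c_2$ for a constant $c_2>0$. If $2b<c_2$, then $v_{2b}\ge1-a$.

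Now put $s_h=f(v_h)$ and $s_*=\min(s_{2b},R_0)$. Then
$$P(S\notin[-R_0,s_*])\le\gamma/10+a\le0.15\gamma.$$
In particular $P(U\le s_*)>a$, so $u_-\le s_*$. There are two cases.

**Step 3: the case $s_b\ge s_*+r$.** Let $x_*=s_*+r/2$ and
$$\psi=1_{(x_*,x_*+w]}-1_{(x_*-w,x_*]}.$$
Then $E\{\psi(U)\mid V\}=H(x_*-S)$. The positive part of $\psi$ is supported in $J$, so $\psi1_J\ge\psi$.

On $\{V>v_b\}$ we have $x_*-S\le-r/2$, where $H\ge0$. Consequently
$$E_Q\{\psi(U)\mid V>v_b\}\ge0.$$
On the other hand, $|H|\le1$ and $P(U\notin J)=2a$, so
$$E\{\psi(U)1_J(U)\}\le-0.9\gamma(1-0.15\gamma)+0.15\gamma+2a\le-\gamma/2.$$
Thus $E_Q\psi(U)\le-\gamma/2$. As $\|\psi\|=4$, (S.3) yields
$$T(V\to U)\ge\gamma/8\ge\gamma D/(8R_1).$$

**Step 4: the case $s_b<s_*+r$.** Here $u_-\le s_{2b}\le R_0+r$ and $s_b-s_{2b}<r$. Take $\psi,\Psi$ from Lemma S2, and let $\xi=\psi(U-s_{2b})$. Then $\xi$ vanishes unless $U\in J$. For every event $\mathcal E$ determined by $V$,
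$$E_Q[\xi;\mathcal E]=\frac{E[\Psi(S-s_{2b});\mathcal E]}{1-2a}.$$
Write $e=E_Q\xi$, $e_h=E_Q(\xi\mid V>v_h)$ and $\Delta=\|\psi\|\,T(V\to U)$. By (S.3), $|e_h-e|\le\Delta$.

On $\{v_{2b}<V\le v_b\}$ we have $S-s_{2b}\in[0,r]$, where $\Psi\ge0$. Thus $2be_{2b}-be_b\ge0$, which gives $e\ge-3\Delta$. Therefore
$$E_Q[\xi;V\le v_{2b}]=e-2be_{2b}\ge(1-2b)e-2b\Delta\ge-3\Delta.$$

On $\{V\le v_{2b}\}$ we have $\Psi(S-s_{2b})\le0$, however negative $S$ is. By Step 2 this event contains $\{a<V\le1-a\}$, on which $0\le s_{2b}-S\le R_0+R_1+1$. Lemma S2 gives
$$E_Q[\xi;V\le v_{2b}]\le-c\,E[\,s_{2b}-S\,;\ a<V\le1-a]\le-cD.$$
Hence $3\Delta\ge cD$.

Steps 3 and 4 together give $T(V\to U)\ge2c_*D$, with $c_*>0$ not depending on $b$.

**Step 5: the reverse direction.** In this step $f$ may have either direction. Let $Q'$ be the law given $a<V\le1-a$, and let $t_h$ be the $(1-h)$-quantile of $U$ under $Q'$. Given also $U>t_h$, the law of $V$ has density
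$$\chi(v)=\bar F\{t_h-f(v)\}/h$$
with respect to its law under $Q'$.

We have $\bar F(t_h+R_1)\le h\le2b$. By (S.1), $t_h\to\infty$ as $b\to0$, uniformly over the models considered. Hence $\kappa=\tau(t_h-R_1)\to0$ uniformly. For small $b$, the last inequality in (S.1) gives
$$|\log\chi(v)-\log\chi(v')|\le\kappa|f(v)-f(v')|\le2\kappa R_1\le\log2.$$
Since $\chi$ has mean one, $\chi\le2$. Thus $|\chi(v)-\chi(v')|\le2\kappa|f(v)-f(v')|$. With $V,V'$ independent under $Q'$,
$$E_{Q'}|\chi(V)-1|\le2\kappa\,E_{Q'}|f(V)-f(V')|\le\frac{4\kappa D}{1-2a}\le8\kappa D.$$
The left side bounds the Kolmogorov distance in $T(U\to V)$. Choose $b_0\le a$ so small that $2b_0<c_2$, the bounds of this step hold, and $8\kappa\le c_*$. ∎

### S3. Proof of Lemma 1

Suppose that $m$ has no child in $\mathcal A$. Then it has no descendant in $\mathcal A$. If $\mathcal P=\mathrm{pa}_m$, every triple in (3.1) is regular, so the pair is accepted. Otherwise take $k$ in the symmetric difference of $\mathcal P$ and $\mathrm{pa}_m$, and let $Z=(\mathcal P\cup\mathrm{pa}_m)\setminus\{k\}$. The triple $(k,m,Z)$ is regular and violates (3.1).

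Now suppose that $m$ has a child in $\mathcal A$. Fix a topological order. Let $k$ be the last node among $\mathcal P$ and the children of $m$ in $\mathcal A$, and put
$$Z=(\mathcal P\cup\mathrm{pa}_k)\setminus\{k,m\}\subset\mathcal A.$$
Either $k\in\mathcal P$ or $m\in\mathrm{pa}_k$, so $|Z|\le2d-1$. All of $Z\cup\{m\}$ precedes $k$, so $(m,k,Z)$ is regular.

If $m\in\mathrm{pa}_k$, then $m\Rightarrow_Zk$, which violates (3.1). Otherwise $k\in\mathcal P$, while correctness gives $k\not\Rightarrow_Zm$. This also violates (3.1). ∎

### S4. Proof of Proposition 1

A rectangle means a product of two intervals, possibly unbounded.

**Lemma S3.** *Let $P,P'$ be laws on $\mathbb R^2$ that differ by at most $\delta$ on rectangles, and let $P$ have continuous margins. Their values of $\Lambda$ differ by at most $72\delta/b$.*

*Proof.* We may assume $\delta<1/36$. If a distribution function $G'$ is uniformly within $\delta$ of a continuous $G$, then its $s$-quantile $x'$ satisfies $|G(x')-s|\le\delta$.

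The two windows $J,J'$ therefore differ by a set of $P$-probability at most $2\delta$. The restricted measures differ by at most $3\delta$ on rectangles, and their normalizations by at most $12\delta$. By the same quantile bound, the two versions of $\{V>v_h\}$ differ by a set of $Q$-probability at most $12\delta$. So each $T$ changes by at most $24\delta/b+12\delta\le36\delta/b$. ∎

The maps $g_m$ preserve order, so we work with $Y$. For every node $i$ and every $W\subset\mathcal V$,
$$P(|Y_i|>x)\le2\tau(x/2),\qquad Y_W\text{ has a density bounded by }L^{|W|}. \tag{S.4}$$
For the second claim, write the joint density as the product of the conditional densities. Bound the factors indexed by $W$ by $L$, and integrate out the other variables in reverse topological order.

Fix a regular triple. Write $V=Y_j$, $U=Y_m$, $\ell=|Z|$ and $S=f(V,Y_Z)=f_m(Y_{\mathrm{pa}_m})$. The error $\varepsilon=\varepsilon_m$ is independent of $(V,Y_Z)$. Let $\mu_I$ be the probability of cell $I$, and let $P_I$ be the conditional law given that cell. Null cells are ignored. Put $\zeta=\pi/48$. From here on, constants depend only on the class constants.

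**Step 1: most cells have a common tail bound.** Let $N=\max(|V|,|S|)$, so that $P(N>x)\le3\tau(x/2)$. Choose $x_i\uparrow\infty$ with $3\tau(x_i/2)\le\zeta4^{-i}$. By Markov's inequality, outside cells of total probability at most $\zeta$,
$$P_I(N>x_i)\le2^{-i}\quad\text{for all }i\ge1.$$
In the remaining cells $P_I(N>x)\le\tau_0(x)$. Here $\tau_0$ is positive, nonincreasing, tends to zero and depends only on the class constants. Set $\tau_0=1$ on the negative half-line.

Let $\tau_1(x)=\max\{\tau(x),2\tau_0(x-1)\}$. Fix $a\le\pi/16$, $b$ and $c_*$ from Theorem 1 applied with $\tau_1$. Set
$$\lambda=c_*\pi\beta/16,$$
and fix $R>0$ with $\tau_0(R)<b/4$.

**Step 2: the mechanism varies little in most cells.** Let $\bar f$ be $f$ truncated to $[-R-2,R+2]$. Let $o_I(v)$ be the oscillation of $\bar f(v,\cdot)$ on $I$, and put
$$\delta_I=E_I[\,o_I(V)\,;\ |V|\le R\,].$$
We claim that $\delta_I\le C/M$ outside cells of total probability at most $2\zeta$, once $M$ exceeds a constant. This is trivial if $\ell=0$.

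Call a grid interval long if its length exceeds $K/M$. On each axis, at most $2R'M/K+2$ long intervals meet $[-R',R']$. So the cells with a long side have total probability at most
$$\ell\{2\tau(R'/2)+4R'/K+4/M\}.$$
This is at most $\zeta$ for suitable constants $R',K$ and large $M$.

Reflect axes so that $\bar f(v,\cdot)$ is nondecreasing. The cells form at most $\ell M^{\ell-1}$ diagonal chains, along which all indices increase together. Along one chain the oscillations sum to at most $2R+4$. Summing over cells with no long side and using (S.4),
$$\sum_I\mu_I\delta_I\le L^{\ell+1}(K/M)^\ell\cdot2R\cdot\ell M^{\ell-1}(2R+4)\le C/M.$$
Markov's inequality proves the claim.

Call a cell *good* if it was not excluded in Steps 1–2. The other cells have total probability at most $3\zeta=\pi/16$. By taking $C_0$ large, we can make $\delta_I/\beta$ smaller than any given constant in every good cell.

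**Step 3: coupling to a bivariate model.** Fix a good cell and a point $z_I\in I$, and put $f_I(v)=\bar f(v,z_I)$. Assume that $f$ is nondecreasing in $v$. The other case is symmetric.

The set of $v$ with $P_I(V>v)\in[b/4,b/2]$ lies in $[-R,R]$ and has probability $b/4$. It therefore contains a point $v_+$ with $o_I(v_+)\le4\delta_I/b<1$. Choose $v_-$ in the lower tail in the same way.

We have $f_I(v_+)\le R+1$. Otherwise $S>R$ throughout $\{V>v_+\}$, contradicting $\tau_0(R)<b/4$. Similarly $f_I(v_-)\ge-R-1$. So $|f_I|\le R+1$ on $[v_-,v_+]$. Define
$$S'=\begin{cases}\min\{S,f_I(v_-)\},&V<v_-,\\ f_I(V),&v_-\le V\le v_+,\\ \max\{S,f_I(v_+)\},&V>v_+.\end{cases}$$
In the middle range, $\min(1,|S-S'|)\le o_I(V)$. In the outer ranges, monotonicity gives $|S-S'|\le o_I(v_\pm)$. Therefore
$$E_I\min(1,|S-S'|)\le5\delta_I. \tag{S.5}$$
If $j\notin\mathrm{pa}_m$, then $f_I$ and $o_I$ are constant and $o_I\le2\delta_I$. In that case take $S'=f_I$ everywhere, and (S.5) still holds.

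Put $U'=S'+\varepsilon$, and let $\Lambda_I'$ be the value of $\Lambda(V\to U')$ under $P_I$. Shifting a unimodal density bounded by $L$ by an amount $s$ changes the probability of any event by at most $L|s|$. By (S.5) and Lemma S3, for $C_0$ large,
$$|\Lambda_I-\Lambda_I'|\le360L\delta_I/b\le\lambda/3. \tag{S.6}$$
If $j\notin\mathrm{pa}_m$, then $U'$ is independent of $V$ and $\Lambda_I'=0$. This proves (i) in that case.

**Step 4: applying Theorem 1.** Let $j\in\mathrm{pa}_m$. We have $|S'|\le\max(|S|,R+1)$ and
$$P_I(|S'|>x)\le\tau_0(x-1)+5\delta_I.$$
Once $5\delta_I\le\tau_0(R)$, these two bounds give $P_I(|S'|>x)\le\tau_1(x)$ for all $x\ge0$.

Rearrange $V$ within each outer range in increasing order of $S'$, breaking ties by $V$. The rearranged variable $V'$ has the same law as $V$ and is independent of $\varepsilon$. Moreover, $S'$ is almost surely a nondecreasing function of $V'$.

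The coefficient $\Lambda$ uses $V$ only through events $\{V\le v\}$ whose probability lies strictly between $b/2$ and $1-b/2$. Each outer range has probability at most $b/2$, so these events are unchanged. Theorem 1 applied to $(V',U')$ gives
$$\Lambda_I'\ge c_*D_I\ge0,$$
where $D_I$ is the corresponding value of $D$. With (S.6), this proves (i).

For (ii), let $\eta_I=\inf_sP_I(|S-s|\ge\beta)$. Assumption 3, applied to functions constant on cells, gives $\sum_I\mu_I\eta_I\ge\pi$. So the good cells with $\eta_I\ge\pi/2$ have total probability at least $\pi/2-\pi/16=7\pi/16$.

In such a cell, (S.5) gives $P_I(|S-S'|\ge\beta/2)\le10\delta_I/\beta\le\pi/8$. Consequently
$$D_I\ge\frac\beta2\Big(\frac\pi2-\frac\pi8-2a\Big)\ge\frac{\pi\beta}8.$$
Thus $\Lambda_I'\ge2\lambda$, and (S.6) gives $\Lambda_I\ge5\lambda/3$. ∎

### S5. Proof of Theorem 2

Three standard facts are used, for $N$ independent observations.

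- The empirical distribution function has uniform error above $x$ with probability at most $2e^{-2Nx^2}$ (Massart, 1990).
- The expected uniform error of the empirical measure over rectangles is at most $C/\sqrt N$ (Devroye and Lugosi, 2001, Chapters 3–4).
- A function that changes by at most $2/N$ when one observation changes exceeds its mean by $x$ with probability at most $e^{-Nx^2/2}$ (McDiarmid, 1989).

Let $n_1,n_2$ be the sizes of the two halves. The sample size condition gives $n_1\ge8M^2\log(4p/\alpha)$ when its constant is large. With probability at least $1-\alpha/2$, all $p$ empirical distribution functions of the first half then have error at most $1/(4M)$. Every grid interval has probability at most $1/M+1/n_1+1/(2M)\le2/M$. Condition on such a grid.

For a triple $(j,m,Z)$ and the empirical law $\widehat P$ of the second half, put
$$e_I=\sup_{\mathcal R}\big|(\widehat P-P)\{(X_j,X_m)\in\mathcal R,\ X_Z\in I\}\big|,$$
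where $\mathcal R$ ranges over rectangles. Conditioning on the number of observations in $I$, the second fact and the binomial variance give $Ee_I\le C\sqrt{\mu_I/n_2}$. Hence
$$E\sum_Ie_I\le C\sqrt{M^{\bar d}/n_2}.$$
Changing one observation changes $\sum_Ie_I$ by at most $2/n_2$. By a union bound, with probability at least $1-\alpha/2$, every triple satisfies
$$\sum_Ie_I\le C\sqrt{\frac{M^{\bar d}+\log(p/\alpha)}n}\le c'\beta. \tag{S.7}$$
The constant $c'$ can be made as small as needed by increasing the constant in the theorem.

In a nonempty cell, the empirical and true conditional laws differ by at most $2e_I/\mu_I$ on rectangles. Lemma S3 gives
$$|\widehat\Lambda_I-\Lambda_I|\le\frac{144\,e_I}{b\,\mu_I}.$$
This also holds for an empty cell with $\widehat\Lambda_I=0$, since then $e_I=\mu_I$.

For $c'$ small, (S.7) has two consequences. The cells with $|\widehat\Lambda_I-\Lambda_I|>\lambda/3$ have total probability at most $\pi/16$. The empirical and true probabilities of any collection of cells differ by at most $\pi/16$.

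Now take a regular triple and apply Proposition 1.

- If $j\in\mathrm{pa}_m$, the cells with $\widehat\Lambda_I>\lambda$ have empirical probability at least $5\pi/16>\pi/4$.
- If $j\notin\mathrm{pa}_m$, these cells have empirical probability at most $3\pi/16<\pi/4$.
- In both cases, the cells with $\widehat\Lambda_I<-\lambda$ have empirical probability at most $3\pi/16$. By antisymmetry of $\Lambda$, $m\not\Rightarrow_Zj$.

The decisions are therefore correct. By Lemma 1, each round removes exactly the sinks of the remaining graph and records their parents. The remaining set still contains the parents of its members, so induction gives $\widehat{\mathcal G}=\mathcal G$. ∎

### S6. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Under $P_0$, let all variables be independent standard Cauchy. For $m=2,\dots,p$, let $P_m$ differ only in that
$$X_m=\beta\operatorname{sign}(X_1)+\varepsilon_m.$$
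Its graph $\mathcal G_m$ has the single edge $1\to m$. Every real number is at distance at least $\beta$ from one of $\pm\beta$, so all these models satisfy Assumptions 1–3.

The Cauchy log-density has second derivative bounded by $2$ in absolute value, and its score has mean zero. Hence $\mathrm{KL}(P_m\Vert P_0)\le\beta^2$.

The events $\{\widehat{\mathcal G}=\mathcal G_m\}$ are disjoint and are all errors under $P_0$. One of them therefore has probability at most $\alpha/(p-1)$ under $P_0$, and probability at least $3/4$ under the corresponding $P_m$. The data processing inequality gives
$$n\beta^2\ge\tfrac34\log\frac{p-1}\alpha-\log2\ge\tfrac14\log\frac{p-1}\alpha.\qquad∎$$

*Proof of Corollary 1.* An active edge satisfies the inequality of Assumption 3 for some $\beta,\pi>0$. Otherwise its mechanism would be a limit in probability of functions of the other non-descendants, and so would itself be such a function.

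Any two of the models therefore satisfy Assumptions 1–3 with common constants. If they have the same copula, the output of Algorithm 1 has the same law under both. For large $n$, Theorem 2 says that this output equals each of the two graphs with probability at least $3/4$. The graphs must coincide. ∎

## References

Bücher, A. and M. Krali (2026). Causal and conditional tail coefficients: asymptotics, inference and graph recovery. arXiv:2611.18225.

Bühlmann, P., J. Peters, and J. Ernest (2014). CAM: Causal additive models, high-dimensional order search and penalized regression. *The Annals of Statistics 42*, 2526–2556.

Dawid, A. P. (1973). Posterior expectations for large observations. *Biometrika 60*, 664–667.

Devroye, L. and G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. New York: Springer.

Frank, M. J. (1979). On the simultaneous associativity of $F(x,y)$ and $x+y-F(x,y)$. *Aequationes Mathematicae 19*, 194–226.

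Gao, M., Y. Ding, and B. Aragam (2020). A polynomial-time algorithm for learning nonparametric causal graphs. *Advances in Neural Information Processing Systems 33*, 11599–11611.

Garcin, M. and M. L. D. Nicolas (2026). Directional dependence of extreme events. arXiv:2604.03215.

Gnecco, N., N. Meinshausen, J. Peters, and S. Engelke (2021). Causal discovery in heavy-tailed models. *The Annals of Statistics 49*, 1755–1778.

Ibragimov, I. A. (1956). On the composition of unimodal distributions. *Theory of Probability and Its Applications 1*, 255–260.

Keropyan, G., D. Strieder, and M. Drton (2023). Rank-based causal discovery for post-nonlinear models. *AISTATS 2023*. arXiv:2302.12341.

Leimenstoll, L. and M. Schienle (2026). Identification and inference for causal effects in extremes under general conditions. arXiv:2608.22957.

Li, M. and D. Castro-Camilo (2026). Causal discovery in multivariate extremes via tail asymmetry. arXiv:2604.21620.

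Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability 18*, 1269–1283.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press.

Neykov, M., S. Balakrishnan, and L. Wasserman (2021). Minimax optimal conditional independence testing. *The Annals of Statistics 49*, 2151–2177.

O'Hagan, A. (1979). On outlier rejection phenomena in Bayes inference. *Journal of the Royal Statistical Society, Series B 41*, 358–367.

Pasche, O. C., V. Chavez-Demoulin, and A. C. Davison (2023). Causal modelling of heavy-tailed variables and confounders with application to river flow. *Extremes 26*, 573–594.

Peters, J., J. M. Mooij, D. Janzing, and B. Schölkopf (2014). Causal discovery with continuous additive noise models. *Journal of Machine Learning Research 15*, 2009–2053.

Routh, V. and S. Bai (2026). Heavy tailed homogeneous structural causal models. arXiv:2604.04118.

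Wang, Y. S. and M. Drton (2020). High-dimensional causal discovery under non-Gaussianity. *Biometrika 107*, 41–59.

Zhang, K. and A. Hyvärinen (2009). On the identifiability of the post-nonlinear causal model. *UAI 2009*. arXiv:1205.2599.

Zhou, W., X. Kang, W. Zhong, and J. Wang (preprint). Efficient learning of DAG structures in heavy-tailed data. *Statistica Sinica*, doi:10.5705/ss.202024.0199.
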